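\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\allowdisplaybreaks[1]

\newtheorem{lem}{Lemma}
\newtheorem{them}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Rank-Interaction Nonparametric Tensor Regression:\\One Dimension per Component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression on the rank-one components of a tensor is studied. We show that continuity alone makes such models rigid. A continuous function of a matrix whose singular components interact only $j$ at a time is a polynomial of bounded degree in the singular vectors, provided that $j$ is below the rank and both sides have length at least $j+2$. The minimax rate for $\beta$-smooth functions of this kind is $n^{-2\beta/(2\beta+j)}$ for every matrix size, so rank-additive functions have the univariate rate. For tensors of order three or more, the model is parametric. For $I\times I$ Gaussian matrices, the rigidity persists when the model is discontinuous and misspecified: the best order-$j$ approximation of an arbitrary Sobolev function can be learned if and only if $n/I^{2j}\to\infty$. We also evaluate the bias caused by assuming rank additivity.
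\end{abstract}

\section{Introduction}

In \emph{tensor regression}, a scalar is predicted from an array. The data are $n$ pairs $(X_i,Y_i)$ with $X_i\in\mathcal X\subset\R^{I_1\times\dots\times I_K}$ and
\begin{align}
Y_i=f^0(X_i)+\varepsilon_i,
\end{align}
where the $\varepsilon_i$ are i.i.d.\ $N(0,\sigma^2)$, $\sigma>0$, and independent of the inputs.

A linear model for $f^0$ has small variance and may have large bias. A nonparametric model reverses the situation, because a $\beta$-smooth function of $d$ variables is estimated with squared error of order
\begin{align}\label{eq:rate}
n^{-2\beta/(2\beta+d)},
\end{align}
and here $d=\prod_kI_k$. Imaizumi and Hayashi \cite{IH} proposed a compromise, \emph{additive-multiplicative nonparametric regression (AMNR)}. It decomposes the input into rank-one components and adds up their contributions, a property they call \emph{rank additivity}. When each contribution is also a finite sum of products of local functions, their bound is \eqref{eq:rate} with $d=\max_kI_k$.

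Their analysis splits the error at $f^*$, the projection of $f^0$ onto the smooth rank-additive functions, and leaves a question about each part. How hard is it to estimate $f^*$? With $d=\max_kI_k$, the bound \eqref{eq:rate} still calls for exponentially many observations. And how large is the bias $\|f^0-f^*\|$? This term was left unevaluated.

In this paper, we address both questions for a hierarchy of models in which up to $j$ components interact. Rank additivity is the case $j=1$. The starting point is that, where two singular values coincide, the singular vectors can be rotated without changing the matrix. This puts the model under the constraint that appears in Gleason's theorem from quantum theory. The consequences are as follows.
\begin{itemize}
\item For matrices, a continuous model is polynomial in the singular vectors, and only the singular values enter nonparametrically. For $K\ge3$, it is a polynomial in the entries (Theorem~\ref{thm:structure}).
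\item For matrices, the minimax rate is \eqref{eq:rate} with $d=j$. Least squares attains it for every design, with a constant polynomial in the matrix size. No sum-of-products assumption is needed (Theorem~\ref{thm:rate}).
\item For $I\times I$ Gaussian matrices, the polynomial structure holds approximately even if the model is only measurable and $f^0$ lies outside it. The squared bias of AMNR equals that of an explicit parametric model up to $O(I^{-1}\log I)$, which is sharp apart from the logarithm (Theorem~\ref{thm:bias}).
\item In the same setting, $n/I^{2j}\to\infty$ is necessary and sufficient to learn the best model with $j$-fold interactions (Theorem~\ref{thm:agnostic} and Corollary~\ref{cor}).
\end{itemize}
For example, take $100\times100$ matrices of rank at most three. A general smooth function on this set has $d=591$, and the AMNR bound has $d=100$. We obtain $d=1$ under rank additivity, and $d=2$ if all pairwise interactions are allowed.

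\section{Rank-Interaction Nonparametric Regression}

We first fix the decompositions. For matrices ($K=2$), write $I=I_1\le J=I_2$, fix $R\le I$, and let $\mathcal X$ be the set of matrices of rank at most $R$ and operator norm at most one. We use the singular value decomposition (SVD)
\[
X=\sum_{r=1}^R\bar x_r,\qquad \bar x_r=\lambda_ru_rv_r^\top .
\]
It is \emph{generic} if the $\lambda_r$ are positive and distinct. The components are then unique up to order.

For $K\ge3$, let $\mathcal X$ be the set of all sums of at most $R$ rank-one tensors $\bar x_r=\lambda_rx_r^{(1)}\otimes\dots\otimes x_r^{(K)}$. Here \emph{generic} means that $(\bar x_1,\dots,\bar x_R)$ lies in some fixed dense open set of $R$-tuples. When the CP decomposition is generically unique, this can be a set on which it is unique.

\subsection{The Model}

\begin{defi}[$j$-Additivity]
A function $f:\mathcal X\to\R$ is $j$-additive if there are symmetric functions $g_0,\dots,g_j$, with $g_k$ taking $k$ rank-one tensors, such that
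\begin{align}\label{eq:model}
f\Big(\sum_{r=1}^R\bar x_r\Big)=\sum_{S\subset[R],\ |S|\le j}g_{|S|}(\bar x_r:r\in S)
\end{align}
for every generic decomposition.
\end{defi}

No regularity is asked of the $g_k$, and nothing is asked at tied singular values. A continuous $f$ with $f(0)=0$ is $1$-additive exactly when it is rank additive, that is, when $f(\sum_r\bar x_r)=\sum_rf(\bar x_r)$; see Appendix~\ref{app:structure}. AMNR is the special case
\begin{align}\label{eq:amnr}
f(X)=\sum_r\lambda_r\,g(x_r^{(1)},\dots,x_r^{(K)}),\qquad g=\sum_m\prod_kf_m^{(k)} .
\end{align}
Every polynomial of degree $j$ is $j$-additive, and every function of a matrix in $\mathcal X$ is $R$-additive. For matrices, $g_j$ has $j(I+J-j)$ free variables, so the usual theory of interaction models \cite{Stone} would suggest $d=j(I+J-j)$.

\section{Truncated Series Estimators}

\subsection{Truncation of the Angular Degree}

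Let $\G=O(I)\times O(J)$ carry the Haar probability measure. Let $\mathcal P_m\subset L^2(\G)$ consist of the polynomials of degree at most $m$ in the entries of $(U,V)$, and let $\mathcal K_m\in\mathcal P_m$ be its reproducing kernel at the identity. Define
\[
\Pi_mf(X)=\int_\G\mathcal K_m(U,V)\,f(UXV^\top)\,dU\,dV .
\]
The space $\mathcal P_m$ is translation invariant. Hence, for each $X$, the function $(U,V)\mapsto\Pi_mf(UXV^\top)$ is the orthogonal projection of $(U,V)\mapsto f(UXV^\top)$ onto $\mathcal P_m$. Thus $\Pi_m$ truncates the dependence on the singular vectors at \emph{angular degree} $m$ and leaves the dependence on the singular values free.

A truncation level usually has to grow with $n$. Here it can be fixed at
\[
D=2j+2\lfloor j/(I-j)\rfloor .
\]
We have $D=2j$ if $I>2j$, and $D\le3j$ if $I\ge j+2$.

\subsection{Estimation method and algorithm}

The first estimator applies to any design. It has one tuning parameter $L\in\mathbb N$.
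\begin{itemize}
\item \textbf{Step 1: Decomposition}\\
Compute an SVD with $R$ terms of each input, allowing zero singular values.
\item \textbf{Step 2: Construction of features}\\
For $0\le k\le j$, cut $[0,1]^k$ into $L^k$ equal cells and form the sums
\[
\sum_{r_1,\dots,r_k\text{ distinct}}\varphi(\lambda_{r_1},\dots,\lambda_{r_k})\,\psi(u_{r_1},v_{r_1},\dots,u_{r_k},v_{r_k}).
\]
Here $\varphi$ is a monomial of degree less than $\beta$ times the indicator of a cell. The factor $\psi$ is a monomial of degree at most $D$ whose degree in each pair $(u_r,v_r)$ is even.
\item \textbf{Step 3: Fitting and prediction}\\
Let $\hat f_n$ be a least squares fit on these features. Evaluate it at a new input through Steps 1 and 2.
\end{itemize}

The second estimator is for $I\times I$ standard Gaussian inputs and needs no decomposition. Put $H=H(X)=\big(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\big)$. For an integer $Q\ge0$, let $\mathcal S_{j,Q}$ be the span of the products
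\begin{align}\label{eq:features}
\prod_{t=1}^{\ell}(H^{e_t})_{\alpha_t\alpha'_t}\prod_{t=\ell+1}^{\ell'}\tr H^{e_t},\qquad 0\le\ell\le j,\quad \ell'\ge\ell,\quad e_t\ge1,\quad\sum_te_t\le Q .
\end{align}
Let $\{\psi_a\}$ be an orthonormal basis of this space under the Gaussian law, and set
\[
\tilde f_n=\sum_a\Big(\frac1n\sum_{i=1}^nY_i\psi_a(X_i)\Big)\psi_a .
\]
The basis can be computed from Wick's formula. For fixed $j,\beta,Q$, both estimators take time polynomial in $n$, $L$ and the matrix size.

\paragraph{Remark}
The features in Step 2 do not depend on the signs chosen in the SVD. At ties, any measurable choice of SVD may be used, since our approximation bound holds for all of them.

\section{Theoretical Analysis}

We consider two cases: (i) $f^0$ is $j$-additive and the design is arbitrary, and (ii) $f^0$ is a general Sobolev function and the design is Gaussian. All proofs are in the appendices.

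\subsection{Estimation with $j$-Additivity}

The first result describes the continuous members of the model.

\begin{them}[Rigidity]\label{thm:structure}
Let $1\le j<R$, and let $f:\mathcal X\to\R$ be continuous and $j$-additive.
\begin{enumerate}
\item[(a)] If $K=2$ and $I\ge j+2$, then $f=\Pi_Df$. The $g_k$ can be chosen so that \eqref{eq:model} holds for every SVD and so that, for fixed $\lambda_1,\dots,\lambda_k$, the function $g_k(\lambda_1u_1v_1^\top,\dots,\lambda_ku_kv_k^\top)$ is a polynomial of degree at most $D$ in $u_1,v_1,\dots,u_k,v_k$.
\item[(b)] If $K\ge3$, then $f$ is a polynomial of degree at most $j$ in the entries of $X$.
\end{enumerate}
\end{them}

For $R\ge2$ and $I\ge3$, every continuous rank-additive function of a matrix therefore has the form
\[
f(X)=\sum_r\big\{u_r^\top A(\lambda_r)u_r+u_r^\top B(\lambda_r)v_r+v_r^\top A'(\lambda_r)v_r\big\}.
\]
The unknowns $A,B,A'$ are matrix-valued functions of a single real variable.

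Write $\beta=m+s$ with $m$ an integer and $0<s\le1$. Consider functions on $\R^{I\times J}$ whose derivatives of orders $0,\dots,m$ are bounded by one and whose $m$th derivative is $s$-H\"older with constant one. Derivatives are measured as multilinear forms for the Frobenius norm. Let $\mathcal F_j^\beta$ be the set of their restrictions to $\mathcal X$ that are $j$-additive. As in \cite{IH}, we use the loss $\|f\|_n^2=n^{-1}\sum_if(X_i)^2$.

\begin{them}[Minimax rate]\label{thm:rate}
Let $K=2$, $1\le j<R$ and $I\ge j+2$.
\begin{enumerate}
\item[(a)] Let $n\ge J^D$ and $L=\lceil(nR^{2j}/J^D)^{1/(2\beta+j)}\rceil$. For all $X_1,\dots,X_n\in\mathcal X$ and $f^0\in\mathcal F_j^\beta$,
\[
E\|\hat f_n-f^0\|_n^2\le C\,R^{2j^2/(2\beta+j)}\Big(\frac{J^D}n\Big)^{2\beta/(2\beta+j)},
\]
where $C$ depends only on $j,\beta,\sigma$.
\item[(b)] Let the $X_i\in\mathcal X$ be i.i.d. Suppose that their $R$ ordered singular values have a bounded joint density, bounded away from zero on a nonempty open set. Then
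\[
\liminf_{n\to\infty}\ n^{2\beta/(2\beta+j)}\inf_{\hat f}\sup_{f^0\in\mathcal F_j^\beta}E\|\hat f-f^0\|_n^2>0 .
\]
\end{enumerate}
\end{them}

In the exponent, each interacting component counts as one variable. The design need not contain any matrices with nearly tied singular values. For $K\ge3$, Theorem~\ref{thm:structure}(b) shows that polynomial least squares has risk at most $\sigma^2(1+\prod_kI_k)^j/n$.

\subsection{Estimation without $j$-Additivity}

Theorem~\ref{thm:structure} draws its force from ties, which typically have probability zero. One might hope to escape it with a model that is rough near the ties. We show that, for large Gaussian matrices, this gains almost nothing.

In this subsection, $X\in\R^{I\times I}$ has i.i.d.\ $N(0,1)$ entries, $I\ge3$, and the $X_i$ are independent copies of $X$. We write $\lambda=(\lambda_1\ge\dots\ge\lambda_I)$, $\|\cdot\|$ for the $L^2$ norm, and $\En(f)=E\|\nabla f(X)\|_F^2$. Thus $\En(f)\le1$ for every $1$-Lipschitz $f$.

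We also enlarge the model. Let $\mathcal M_j$ be the $L^2$ closure of the functions
\[
\sum_{|S|\le j}g_S\big(\lambda;\ (u_r,v_r):r\in S\big),
\]
where each $g_S$ is square integrable and unchanged by $(u_r,v_r)\mapsto(-u_r,-v_r)$. The terms may be discontinuous, may differ from one $S$ to another, and may depend on the whole spectrum. In particular, $\mathcal M_1$ contains AMNR applied to any low-rank truncation of $X$. Let $f^*$ be the projection of $f^0$ onto $\mathcal M_j$.

For untruncated AMNR we prove a sharper bound. Let $\mathcal A\subset\mathcal M_1$ be the closure of the functions $c+\sum_{r\le I}\lambda_rg(u_r,v_r)$, which is \eqref{eq:amnr} with an intercept and any number of products. It contains the parametric model
\[
\mathcal A_2=\big\{c+\langle A,(XX^\top)^{1/2}\rangle+\langle B,X\rangle+\langle A',(X^\top X)^{1/2}\rangle:\ c\in\R,\ A,B,A'\in\R^{I\times I}\big\}.
\]

\begin{them}[Evaluation of the bias]\label{thm:bias}
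There is an absolute constant $C$ such that the following hold for every $f^0$ with $\En(f^0)<\infty$.
\begin{enumerate}
\item[(a)] For every $j\ge1$,
\[
\|f^0-\Pi_{2j}f^0\|^2-\|f^0-f^*\|^2=\|f^*-\Pi_{2j}f^0\|^2\le CI^{-1/5}\En(f^0).
\]
\item[(b)] We have
\[
0\le\dist(f^0,\mathcal A_2)^2-\dist(f^0,\mathcal A)^2\le C\,\frac{\log I}I\,\En(f^0).
\]
For $f^0(X)=X_{11}X_{22}$, which has $\En(f^0)=2$, this difference is at least $I/(2(I+2)^2)$.
\end{enumerate}
\end{them}

By part (b), even with unlimited data, AMNR improves on a model with $O(I^2)$ parameters by only $O(I^{-1}\log I)$. Part (a) leads to an estimator that competes with all of $\mathcal M_j$. Let $\mathcal G=\{f:\En(f)\le1,\ Ef(X)^4\le1\}$.

\begin{them}[Oracle inequality]\label{thm:agnostic}
There is an absolute constant $C$ such that, for all $j\ge1$, $Q\ge0$ and $f^0\in\mathcal G$,
\begin{align*}
E\|\tilde f_n-f^0\|^2-\inf_{f\in\mathcal M_j}\|f-f^0\|^2&=E\|\tilde f_n-f^*\|^2\\
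&\le\frac C{I^{1/5}}+\frac1{Q+1}+2(1+\sigma^2)\,24^Q\,\frac{I^{2j}}n .
\end{align*}
\end{them}

The power of $I$ in the last term does not depend on the accuracy, and it is optimal.

\begin{cor}\label{cor}
Fix $j$ and $\sigma$, and let $I\to\infty$ with $n=n(I)$. Then
\[
\inf_{\hat f}\sup_{f^0\in\mathcal G}E\|\hat f-f^*\|^2\to0\qquad\text{if and only if}\qquad n/I^{2j}\to\infty .
\]
\end{cor}

For $j=1$, the threshold $I^2$ is that of unrestricted linear regression on the entries.

\section{Related Work}

\subsection{Nonparametric Tensor Regression}

Rank additivity and the question of its bias are due to \cite{IH}. Kanagawa et al.\ \cite{Kan} and Suzuki et al.\ \cite{Suz} obtained minimax guarantees for sums of products of local functions. In their models the input is a tuple of vectors, which corresponds to $R=1$, and rank additivity imposes nothing. Hao et al.\ \cite{Hao} and Zhou, Wong and He \cite{Zhou} obtain univariate rates by assuming additivity over the \emph{entries}, so their components are univariate by construction. In Theorem~\ref{thm:rate}, the reduction to one variable per component is a conclusion. Table~\ref{tab} compares the exponents.

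\begin{table}[ht]
\centering\small
\caption{Comparison of models for inputs of rank at most $R\ge2$.}\label{tab}
\medskip
\begin{tabular}{llc}
\hline
Model & Structure of the smooth function & $d$ in \eqref{eq:rate}\\
\hline
Unrestricted, $K=2$ & none & $R(I+J-R)$\\
AMNR bound \cite{IH} & rank additive, finite sum of products & $\max_kI_k$\\
Theorem~\ref{thm:rate}, $K=2$ & $j$-additive, $j\le\min(R-1,I-2)$ & $j$ (optimal)\\
Theorem~\ref{thm:structure}, $K\ge3$ & $j$-additive, $j\le R-1$ & $0$\\
\hline
\end{tabular}
\end{table}

\subsection{Gleason-Type Theorems}

The case $j=1$ of Theorem~\ref{thm:structure}(a) is a rectangular variant of the continuous case of Gleason's theorem \cite{Gle}, and Lemma~\ref{lem:gleason} adapts his use of spherical harmonics. Related representations are known for rectangular operator spaces \cite{ER} and for orthogonally additive polynomials \cite{PPV}. Wallach \cite{Wal} treats several vectors that vary independently, whereas ours must remain orthogonal. The hierarchy of $j$-additive functions parallels Sorkin's hierarchy for measures \cite{Sor}. Theorem~\ref{thm:structure}(b) follows Fr\'echet's characterization of polynomials \cite{Fre}. To our knowledge, Theorem~\ref{thm:structure}(a) for $j\ge2$ and Theorems~\ref{thm:rate}--\ref{thm:agnostic} are new.

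\subsection{Other studies}

Nonlinear functions of eigenvectors are used as features in graph learning \cite{Lim}. Huang et al.\ \cite{Hua} discuss their instability and construct stable, universal features from matrices $V\mathrm{diag}(\phi(\lambda))V^\top$. Our results go in the converse direction: for singular vectors, additivity and continuity force features of this type. Sensitivity of a top eigenvector to noise is studied in \cite{Cha,BLZ}, and rotations weighted by spectral gaps drive the eigenvector flow of \cite{BY}.

Low-degree polynomial regression \cite{KKMS} reaches error $\epsilon$ on $\mathcal G$ with $I^{O(1/\epsilon)}$ observations. Theorem~\ref{thm:agnostic} reaches excess error $\epsilon\gg I^{-1/5}$ over $\mathcal M_j$ with $I^{2j}e^{O(1/\epsilon)}$ observations.

Our proofs borrow three devices: the Efron--Stein decomposition \cite{ES}, the restriction to distinct indices used for unitary designs \cite{MPSY}, and the derivation of local laws from loop equations \cite{BMP}.

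\section{Examples}

\paragraph{Functions in the model.}
The ridge prediction $a^\top(X^\top X+\mathrm{Id})^{-1}X^\top b$, the log-determinant $\log\det(\mathrm{Id}+X^\top X)$, and the weighted walk count $\mathbf 1^\top(\mathrm{Id}-H/2)^{-1}\mathbf 1$ of a bipartite network are smooth and $1$-additive on $\mathcal X$. Any polynomial of degree $j$ in such statistics is $j$-additive.

\paragraph{The conditions.}
The condition $j<R$ cannot be dropped, since every function is $R$-additive. For $I=R=2$, write $u_r=(\cos\theta_r,\sin\theta_r)^\top$. Then $\sum_r\lambda_r\cos6\theta_r=(\lambda_1-\lambda_2)\cos6\theta_1$ is continuous and rank additive, and $6$ can be replaced by $10,14,\dots$. So $I\ge3$ is needed for $j=1$.

The degree $2j$ cannot be lowered. The function $X_{11}\cdots X_{jj}$ is $j$-additive, and it is odd under each of $2j$ row and column sign changes, so $\Pi_{2j-1}$ annihilates it.

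Finally, $(\lambda_1-\lambda_2)h(u_1)$ is a continuous member of $\mathcal M_1$ for every continuous even $h$. Hence exact rigidity fails for $\mathcal M_j$, and Theorem~\ref{thm:bias}(a) needs a separate argument.

\paragraph{The size of the bias.}
The function $f^0=X_{11}X_{22}$ has variance one and $\Pi_2f^0=0$. By Theorem~\ref{thm:bias}, untruncated AMNR explains a fraction $O(I^{-1}\log I)$ of its variance, and no member of $\mathcal M_1$ explains more than $O(I^{-1/5})$.

\section{Conclusion and Discussion}

For a smooth function on the whole set $\mathcal X$, rank additivity removes the matrix size from the exponent of the rate, and each further order of interaction adds one to $d$. The reason is that the model is far smaller than its definition suggests. For Gaussian matrices, the same fact determines its bias and its sample complexity.

The results have limits. Theorems~\ref{thm:structure} and~\ref{thm:rate} require the model and its regularity on all of $\mathcal X$. They do not apply if $R=1$, or if $f^0$ is regular only where the components are well separated. Theorems~\ref{thm:bias} and~\ref{thm:agnostic} are proved only for square Gaussian matrices, and we make no such claim for $K\ge3$. We do not claim that the exponent $1/5$ or the factor $24^Q$ is optimal.

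\appendix

\section{Proof of Theorem~\ref{thm:structure}}\label{app:structure}

We begin with two standard facts. The \emph{first fundamental theorem} (FFT) says that the $O(p)$-invariant tensors over $\R^p$ are spanned by products of Kronecker deltas along pairings of the indices \cite{GW}. For a product of orthogonal groups, it applies to each factor.

Next, let $\mathcal Y_{a,a'}\subset L^2(S^{p-1}\times S^{p'-1})$ be the tensor product of the spherical harmonics of degrees $a$ and $a'$. Let $U,V$ be independent uniform orthonormal $k$-frames in $\R^p,\R^{p'}$, and let $x,y\in\R^k$ be unit vectors. For $g\in\mathcal Y_{a,a'}$ and $g'\in L^2$, the Funk--Hecke formula \cite{DX} gives
\begin{align}\label{eq:FH}
E\,g(Ux,Vx)\,g'(Uy,Vy)=\kappa_{a,a'}(x^\top y)\langle g,g'\rangle .
\end{align}
Here $\kappa_{a,a'}$ is the product of the two Gegenbauer polynomials, each normalized to equal one at $1$. It has degree exactly $a+a'$ and the parity of $a+a'$.

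Call a function on $S^{p-1}\times S^{p'-1}$ \emph{quadratic} if it lies in $\mathcal Y_{0,0}+\mathcal Y_{2,0}+\mathcal Y_{1,1}+\mathcal Y_{0,2}$.

\begin{lem}\label{lem:gleason}
Let $p,p'\ge3$, and let $g$ be continuous with $g(-u,-v)=g(u,v)$. Suppose that, for $u_1\perp u_2$ and $v_1\perp v_2$, the sum $g(u_1,v_1)+g(u_2,v_2)$ depends only on $u_1v_1^\top+u_2v_2^\top$. Then $g$ is quadratic.
\end{lem}

\begin{proof}
Rotations in coordinate planes generate $SO(3)$. So, for $3$-frames $U,V$, the sum $\sum_{r\le3}g(UOe_r,VOe_r)$ does not depend on $O\in SO(3)$.

Let $g_{a,a'}$ be a nonzero harmonic component of $g$. Then $a+a'$ is even, so $\kappa_{a,a'}(t)=\varphi(t^2)$ for a polynomial $\varphi$. Multiply the sum by $g_{a,a'}(Ue_1,Ve_1)$ and use \eqref{eq:FH}. It follows that $\varphi(s)+\varphi(t)+\varphi(1-s-t)$ is constant for $s,t\ge0$ with $s+t\le1$. Applying $\partial_s\partial_t$ gives $\varphi''=0$, so $a+a'\le2$.
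\end{proof}

\begin{lem}\label{lem:joint}
Let $k\le I-2$, and let $h$ be a continuous function of orthonormal frames $(u_r)_{r\le k}$ in $\R^I$ and $(v_r)_{r\le k}$ in $\R^J$. Suppose that $h$ is quadratic in each pair $(u_r,v_r)$ when the other vectors are fixed. Then $h$ is a polynomial of degree at most $2k+2\lfloor k/(I-k)\rfloor$.
\end{lem}

\begin{proof}
With the other vectors fixed, $(u_r,v_r)$ ranges over a fiber $S^{I-k}\times S^{J-k}$, on which the uniform measure on frames is conditionally uniform. Let $\Delta_r^u,\Delta_r^v$ be the two spherical Laplacians on this fiber, and put
\[
\mathcal L_r=-\frac{\Delta_r^u}{I-k}-\frac{\Delta_r^v}{J-k},\qquad\mathcal L=\sum_{r\le k}\mathcal L_r .
\]
These operators are symmetric in $L^2$. For a polynomial $P$,
\[
-\Delta_r^uP=(I-k)\,u_r^\top\nabla_{u_r}P+\sum_{s\le k}u_s^\top(\nabla_{u_r}^2P)u_s-\tr\nabla_{u_r}^2P ,
\]
and likewise for $v_r$. So $\mathcal L_r$ does not raise degrees. Being symmetric, it preserves the space $\mathcal O_m$ of polynomial functions of the frames that have degree at most $m$ and are orthogonal to those of lower degree.

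Sum the last display over $r$. The first term becomes $I-k$ times the Euler operator in the $u$ variables. The third term lowers the degree. The second becomes
\[
\sum_{\alpha,\alpha'}\omega_{\alpha\alpha'}(u)\,\omega_{\alpha\alpha'}(\partial),\qquad\omega_{\alpha\alpha'}(u)=\sum_{s\le k}u_{s,\alpha}u_{s,\alpha'} .
\]
This operator preserves homogeneous degree. It is positive semidefinite for the Fischer inner product $\langle P,P'\rangle=P(\partial)P'(0)$, in which multiplication and differentiation are adjoint.

Thus, on homogeneous polynomials of degree $m$ and modulo lower degrees, $\mathcal L$ acts as $m$ plus a positive semidefinite operator. Its action on $\mathcal O_m$ is a quotient of this action. Hence all eigenvalues of $\mathcal L$ on $\mathcal O_m$ are at least $m$.

On the quadratic functions of a fiber, the eigenvalues of $\mathcal L_r$ are $0$, $2+2/(I-k)$, $2$ and $2+2/(J-k)$. Let $\chi$ be the monic polynomial with these roots. Integrating fiber by fiber gives $\langle h,\chi(\mathcal L_r)P\rangle=0$ for all polynomials $P$. So the projection $h_m$ of $h$ onto $\mathcal O_m$ satisfies $\chi(\mathcal L_r)h_m=0$ for every $r$, and
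\[
m\|h_m\|^2\le\sum_r\langle h_m,\mathcal L_rh_m\rangle\le k\Big(2+\frac2{I-k}\Big)\|h_m\|^2 .
\]
Also $h_m=0$ for odd $m$, since $h$ is unchanged when all vectors change sign. Polynomials are dense in $L^2$, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Whenever all the partial sums lie in $\mathcal X$, put
\[
\delta_kf(Z_1,\dots,Z_k)=\sum_{T\subset[k]}(-1)^{k-|T|}f\Big(\sum_{r\in T}Z_r\Big).
\]
Expanding the definition gives
\begin{align}\label{eq:cocycle}
\delta_kf(Z+Z',\cdots)=\delta_kf(Z,\cdots)+\delta_kf(Z',\cdots)+\delta_{k+1}f(Z,Z',\cdots).
\end{align}
Call a tuple of at most $R$ tensors \emph{admissible} if its members have rank at most one and, when $K=2$, form an SVD of a matrix in $\mathcal X$.

We claim that $\delta_kf=0$ on admissible tuples for $j<k\le R$. Take two admissible $R$-tuples that differ only in their first $k$ entries and, when $K=2$, have the same singular vectors. Form the alternating sum of $f$ over their $2^k$ mixtures. If all mixtures are generic, this sum vanishes, because each term of \eqref{eq:model} omits one of the $k$ entries. Such pairs of tuples are dense, so by continuity the sum always vanishes. Taking one tuple to be zero proves the claim.

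By M\"obius inversion, \eqref{eq:model} now holds for all admissible tuples with $g_k=\delta_kf$. For $j=1$ and $f(0)=0$, this is rank additivity.

\emph{Part (a).} The function $f'=f-\Pi_Df$ is continuous and $f'(0)=0$. Since $\G$ preserves admissibility, $\delta_kf'$ also vanishes on admissible tuples for $k>j$. Suppose that $f'\ne0$. Let $k$ be the largest index for which $\delta_kf'$ is nonzero on some admissible tuple, so that $1\le k\le j$. Fix the singular values of that tuple and put
\[
h=\delta_kf'(\lambda_1u_1v_1^\top,\dots,\lambda_ku_kv_k^\top).
\]

Fix the pairs $2,\dots,k$. In their orthogonal complements, take orthonormal $u,u'$ and orthonormal $v,v'$. Since $k+1\le R$, we may apply \eqref{eq:cocycle} to $f'$ with $Z=\lambda_1uv^\top$ and $Z'=\lambda_1u'v'^\top$, and the last term vanishes. So $h$, as a function of its first pair, satisfies the hypothesis of Lemma~\ref{lem:gleason} in dimensions $I-k+1\ge3$ and $J-k+1$. The same holds for each pair.

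By Lemma~\ref{lem:joint}, $h$ belongs to $\mathcal P_D$ when viewed as a function on $\G$. But $h$ is a linear combination of functions $(U,V)\mapsto f'(UXV^\top)$, each of which is orthogonal to $\mathcal P_D$. Hence $h=0$, a contradiction. This proves $f=\Pi_Df$.

Consequently, for fixed singular values, $g_k=\delta_kf$ is a polynomial of degree at most $D$ on $\G$ whose value depends only on the first $k$ columns. Average it over $O(I-k)\times O(J-k)$ acting on the remaining columns $U_\perp,V_\perp$. By the FFT, these then enter only through $U_\perp U_\perp^\top=\mathrm{Id}-\sum_{r\le k}u_ru_r^\top$ and the analogous matrix for $V$. This substitution does not raise the degree.

\emph{Part (b).} If two rank-one tensors share all factors but one, their sum has rank at most one. By \eqref{eq:cocycle}, $\delta_jf$ is therefore additive in each of its $jK$ factor vectors. Being continuous, it is linear in each. So it is the restriction of a symmetric $j$-linear form $B$ on the tensor space.

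The polynomial $B(X,\dots,X)/j!$ has $j$th difference $B$, and its higher differences vanish. Subtracting it from $f$ makes $\delta_j$ vanish on admissible tuples as well. After $j$ such steps, a constant remains.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}

\begin{proof}[Proof of part (a)]
Take $g_k=\delta_kf^0$. For fixed frames, each map $\lambda\mapsto\sum_{r\in T}\lambda_ru_rv_r^\top$ is a linear contraction. So $g_k$ is $\beta$-smooth in $(\lambda_1,\dots,\lambda_k)$ with norm at most $2^k$. On each cell, its Taylor polynomial at the center has error at most $CL^{-\beta}$, uniformly in the frames.

The Taylor coefficients are limits of difference quotients in $\lambda$. By Theorem~\ref{thm:structure}, they lie in the finite-dimensional space of polynomials of degree at most $D$ in the frames. They are unchanged by a sign change of any pair, so only monomials of even degree in each pair are needed.

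Summing over $S$, we find a combination of the features in Step 2 that is within $CR^jL^{-\beta}$ of $f^0$ for every SVD of every $X\in\mathcal X$. There are at most $CL^jJ^D$ features. Least squares is an orthogonal projection of the response vector, so
\[
E\|\hat f_n-f^0\|_n^2\le CR^{2j}L^{-2\beta}+C\sigma^2L^jJ^D/n .
\]
Substituting $L$ gives the bound.
\end{proof}

\begin{proof}[Proof of part (b)]
Constants here may depend on everything except $n$. Choose a box $\mathcal B=\prod_{r\le R}\mathcal B_r$ on which the density is bounded below, with disjoint intervals $\mathcal B_r\subset(0,1)$. Let $h=n^{-1/(2\beta+j)}$. Let $a$ range over the centers of $\asymp h^{-j}$ grid cubes of side $h$ inside $\prod_{r\le j}\mathcal B_r$. For a nonzero smooth $\psi$ supported in $(-1/2,1/2)$, put
\[
f_a(X)=c\,h^\beta\prod_{t=1}^j\tr\psi\Big(\frac{H(X)-a_t\mathrm{Id}}h\Big),\qquad f_\theta=\sum_a\theta_af_a,\quad\theta_a\in\{0,1\}.
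\]
Each trace equals $\sum_r\psi((\lambda_r-a_t)/h)$, so $f_\theta$ is $j$-additive.

By Duhamel's formula, the $m$th derivative of $X\mapsto e^{isH(X)}$ is $O(|s|^m)$. Fourier inversion then bounds the $m$th derivative of each trace by $Ch^{-m}$. Any matrix lies in the support of at most $I^j$ of the $f_a$. Thus the $m$th derivative of $f_\theta$ is at most $Cch^{\beta-m}$ for $m\le\lceil\beta\rceil$. By interpolation, $f_\theta\in\mathcal F_j^\beta$ when $c$ is small.

On $\{\lambda\in\mathcal B\}$, the $f_a$ have disjoint supports. Condition on the design and keep only the part of the loss from this set. Assouad's argument \cite{Tsy} bounds the risk, averaged over $\theta$, from below by a constant times
\[
\sum_a\|f_a1_{\mathcal B}\|_n^2\,\exp\big(-n\|f_a\|_n^2/(2\sigma^2)\big).
\]
The density assumptions give $Ef_a^2\asymp Ef_a^21_{\mathcal B}\asymp h^{2\beta+j}=1/n$. Also $f_a^2\le Ch^{2\beta}$ and $nh^j\to\infty$. By Chebyshev's inequality, for each $a$ both empirical squared norms are $\asymp1/n$ with probability tending to one, uniformly in $a$. The expected sum is therefore at least a constant times $h^{-j}/n=n^{-2\beta/(2\beta+j)}$.
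\end{proof}

\section{Proof of Theorem~\ref{thm:bias}}

In this appendix, $C$ and $c$ denote positive absolute constants. We realize $X=U\Lambda V^\top$ with $\Lambda=\mathrm{diag}(\lambda)$ and with $(U,V)$ Haar distributed on $\G$, independently of $\lambda$. Then $\Pi_m$ is an orthogonal projection in $L^2$. It commutes with the projection onto any closed subspace that is invariant under the action of $\G$ on $X$. Write $\mathcal H_m=\mathcal P_m\ominus\mathcal P_{m-1}$. Functions of $X$ have components only for even $m$.

Let $f_Q$ be the projection of $f$ onto the polynomials of degree at most $Q$ in $X$. We use the following Gaussian facts \cite{Jan,Nua,DS}.
\begin{itemize}
\item $\sum_{Q\ge0}\|f-f_Q\|^2=\En(f)$ and $\En(f_Q)\le\En(f)$. In particular, $\|f-f_Q\|^2\le\En(f)/(Q+1)$.
\item $(EP^4)^{1/2}\le3^QEP^2$ for polynomials $P$ of degree at most $Q$.
\item $E|\langle X,\Xi\rangle-\mathrm{div}\,\Xi|^2\le E\|\Xi\|_F^2+E\|\nabla\Xi\|_F^2$ for smooth vector fields $\Xi$ with bounded derivative.
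\item A $1$-Lipschitz function exceeds its median by $t$ with probability at most $e^{-t^2/2}$. Also, $\Pr(\lambda_1>2\sqrt I+t)\le e^{-t^2/2}$.
\end{itemize}
Both quantities to be bounded are at most $\mathrm{Var}f^0\le\En(f^0)$. So we may assume that $I$ is large in the upper bounds.

The plan is to rotate singular vectors within blocks of neighboring singular values. This changes a smooth function very little. After averaging over these rotations, the part of angular degree above $2j$ is almost orthogonal to $\mathcal M_j$.

\begin{lem}\label{lem:features}
$\mathcal S_{j,Q}$ is the image under $\Pi_{2j}$ of the polynomials of degree at most $Q$. The range of $\Pi_{2j}$ is contained in $\mathcal M_j$.
\end{lem}

\begin{proof}
For $e\ge1$, a nonzero entry of $H^e$ is a sum over $r$ of $\lambda_r^e$ times a product of two coordinates of $(u_r,v_r)$. Traces depend only on $\lambda$. So the functions \eqref{eq:features} lie in $\mathcal M_j$ and are fixed by $\Pi_{2j}$.

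Conversely, let $P$ have degree at most $Q$, and let $Z=U\oplus V$ act on $\V=\R^I\oplus\R^I$. Expanding $\mathcal K_{2j}$ in monomials writes $\Pi_{2j}P(X)$ as a combination of integrals
\[
\int_\G\prod_{t\le m}(y_t^\top Zz_t)\,P(UXV^\top)\,dU\,dV,\qquad m\le2j,
\]
with coordinate vectors $y_t,z_t$. As a function of $(z_1,\dots,z_m,X)$, this integral is $\G$-invariant, linear in each $z_t$, and of degree at most $Q$ in $X$. By the FFT, it is a combination of complete contractions. Each contraction splits into cycles and $m/2\le j$ paths. Cycles give traces of powers of $H$, and paths give entries of such powers. So $\Pi_{2j}P\in\mathcal S_{j,Q}$. The last assertion follows because polynomials are dense.
\end{proof}

Partition $[I]$ into $q$ blocks, each of size $b$ or $b+1$, where $b\ge4$. Let $\Gamma\subset\G$ be the group of pairs $(O,O)$ with $O$ block-diagonal and orthogonal. Let $\mathsf A$ average a function on $\G$ over right translations by $\Gamma$.

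\begin{lem}\label{lem:block}
There is an orthogonal projection $\mathsf S$ of $L^2(\G)$ that fixes every function of at most $j$ pairs $(u_r,v_r)$, preserves every $\mathcal H_m$, and satisfies
\[
\|\mathsf S\mathsf A\phi\|^2\le C\,\frac{\ell^2}b\,\|\phi\|^2\qquad\text{for }\phi\in\mathcal H_{2\ell},\quad j<\ell\le\sqrt b .
\]
\end{lem}

\begin{proof}
\emph{The projection.} Label each index by its block and by its \emph{position} $i\le b+1$ within that block. For $i\le b$, let $T_i$ be the set of the $q$ indices in position $i$. Let $\mathsf A_i$ average over right translations by $O(T_i)\times O(T_i)$, which rotates these columns of $U$ and of $V$ independently. The $\mathsf A_i$ are commuting orthogonal projections. Put
\[
\mathsf S=\sum_{N\subset[b],\ |N|\le j}\ \prod_{i\in N}(1-\mathsf A_i)\prod_{i\in[b]\setminus N}\mathsf A_i .
\]
A function of at most $j$ pairs is fixed by all but at most $j$ of the $\mathsf A_i$, so it is fixed by $\mathsf S$. A vector annihilated by more than $j$ of the $\mathsf A_i$ is annihilated by $\mathsf S$. Translations preserve $\mathcal H_m$, and so does $\mathsf S$.

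\emph{Reduction to tensors.} Both $\mathsf S$ and $\mathsf A$ are given by signed measures on $\G$. They therefore act in every unitary representation, and the norm of $\mathsf S\mathsf A$ there depends only on which irreducibles occur. By the Peter--Weyl theorem, the irreducibles in $\mathcal H_{2\ell}$ are those that occur in $\V^{\otimes2\ell}$ and in no lower tensor power.

Let $\mathsf P$ project $\V^{\otimes2\ell}$ onto the sum of these isotypic components. It commutes with $\G$. It annihilates any product of a $\G$-invariant tensor in two slots with a tensor in the other slots, since such products lie in a copy of $\V^{\otimes(2\ell-2)}$. It suffices to bound $\|\mathsf SW\|$ for $\Gamma$-invariant tensors $W=\mathsf PW$.

A coordinate of $\V$ is specified by a side ($u$ or $v$), a block and a position. So $\V$ is a coordinate subspace of $\R^{2q}\otimes\R^{b+1}$ that contains $\R^{2q}\otimes\R^b$. Let $\mathcal D\subset\R^{2q}\otimes\R^{2q}$ be spanned by the products of two coordinate vectors with the same block. By the FFT, $W$ is the coordinate projection onto $\V^{\otimes2\ell}$ of a tensor
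\[
\sum_\pi w_\pi\otimes\Omega_\pi .
\]
Here $\pi$ ranges over the pairings of the $2\ell$ slots. The tensor $\Omega_\pi\in(\R^{b+1})^{\otimes2\ell}$ is the indicator that paired slots have equal positions, and $w_\pi\in\mathcal D^{\otimes\ell}$ is arranged along $\pi$.

\emph{Centering.} Let $\mathcal D_1\subset\mathcal D$ be the space of $O(q)\times O(q)$-invariant tensors, spanned by the identity tensors of the two sides. Put $\mathcal D_0=\mathcal D\ominus\mathcal D_1$. Let $w_\pi^0$ be the projection of $w_\pi$ onto $\mathcal D_0^{\otimes\ell}$, and build $W^0$ from the $w_\pi^0$ as $W$ is built from the $w_\pi$. Every term of $W-W^0$ has a $\G$-invariant factor in two slots. Hence $W=\mathsf PW^0$ and $\|\mathsf SW\|\le\|\mathsf SW^0\|$.

\emph{Distinct positions.} Call a multi-index \emph{distinct} if its positions take $\ell$ different values in $[b]$, each exactly twice. Such a multi-index lies in the support of exactly one $\Omega_\pi$. Put $(b)_\ell=\prod_{t=0}^{\ell-1}(b-t)$ and $s=\sum_\pi\|w_\pi^0\|^2$. Let $W^{\rm d}$ be the part of $W^0$ on distinct multi-indices. Counting these indices gives
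\[
\|W^{\rm d}\|^2=(b)_\ell\,s,\qquad\|W\|^2\ge(b)_\ell\sum_\pi\|w_\pi\|^2\ge(b)_\ell\,s .
\]
The tensor $W^{\rm d}$ is a sum of products of $\ell$ elements of $\mathcal D_0$, placed at different positions. If one factor is at position $i$, then $\mathsf A_i$ acts on that factor alone and projects it onto $\mathcal D_1$, which gives zero. Since $\ell>j$, we get $\mathsf SW^{\rm d}=0$.

By Wick's formula, every row of the nonnegative matrix $\langle\Omega_\pi,\Omega_{\pi'}\rangle$ sums to $E|\xi|^{2\ell}=\prod_{t=0}^{\ell-1}(b+1+2t)$, where $\xi$ is standard Gaussian in $\R^{b+1}$. So $\|W^0\|^2$ is at most $s$ times this product. Therefore
\[
\|\mathsf SW\|^2\le\|W^0\|^2-\|W^{\rm d}\|^2\le\Big(\prod_{t=0}^{\ell-1}\frac{b+1+2t}{b-t}-1\Big)\|W\|^2\le\big(e^{3\ell^2/b}-1\big)\|W\|^2 .
\]
Since $\ell^2\le b$, this proves the lemma.
\end{proof}

From now on, $b=\lfloor I^{2/5}\rfloor$ and the blocks consist of consecutive indices. Such a partition exists because $I\ge b^2$. Let $\tau$ be the largest value of $|\lambda_r-\lambda_s|$ with $r,s$ in a common block. Let $\gamma=\sum_{r<I}(\lambda_r-\lambda_{r+1})^2$.

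\begin{lem}\label{lem:spacing}
The median of $\tau$ is at most $CI^{1/10}$, and $E\lambda_1^2\gamma\le CI$.
\end{lem}

\begin{proof}
\emph{A resolvent estimate.} Let $z=x+i\eta$ with $0\le x\le2\sqrt I$ and $0<\eta\le\sqrt I$. Let $G=(H-z)^{-1}$, and let $s=\frac12\tr G$, which is the trace of either diagonal block. Put
\[
y(\eta)=\mathrm{Im}\,s+\eta/2,\qquad\rho(\eta)=\big|\mathrm{Im}\sqrt{z^2-4I}\big| .
\]
Then $1+\|G\|_F^2=2y/\eta$. Since $\mathrm{Re}(z^2-4I)\le0$,
\begin{align}\label{eq:rho}
\rho(\eta)^2\asymp|z^2-4I|\asymp\sqrt I\,(2\sqrt I-x+\eta).
\end{align}

Let $\Xi$ be the upper right block of $G$. From $G(H-z)=\mathrm{Id}$ and $dG=-G\,dH\,G$, we get
\[
\langle X,\Xi\rangle=I+zs,\qquad\mathrm{div}\,\Xi=-s^2-\sum_{\alpha,\alpha'}\Xi_{\alpha\alpha'}^2,\qquad\|\nabla\Xi\|_F^2\le4\|G\|_F^4 .
\]
The divergence inequality, applied to real and imaginary parts, gives $E|s^2+zs+I|^2\le C\eta^{-2}Ey^2$. Factoring the quadratic and taking the imaginary part of each factor gives $|s^2+zs+I|\ge|y^2-\rho^2/4|$. Hence
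\[
E(y^2-\rho^2/4)^2\le C\eta^{-2}Ey^2 .
\]
By Jensen's inequality, $Ey^2\le C(\rho^2+\eta^{-2})$. Chebyshev's inequality now yields
\begin{align}\label{eq:y}
\Pr\big(|y-\rho/2|>\rho/4\big)\le C(\rho\eta)^{-2},
\end{align}
the bound being trivial when $\rho\eta<1$.

\emph{Counting singular values.} For $0<\Delta\le\sqrt I$, let $N$ be the number of points $\pm\lambda_r$ in $(x-\Delta,x+\Delta)$. Take $\eta=\epsilon\Delta$ with $\epsilon<1$. Separating these points from the others in $\mathrm{Im}\,s$ gives
\[
y(\eta)\le N/(2\eta)+2\epsilon\,y(\Delta).
\]
By \eqref{eq:rho}, $\rho(\eta)\ge c\sqrt\epsilon\,\rho(\Delta)$. Fix a small absolute $\epsilon$ and apply \eqref{eq:y} at both scales. We obtain
\begin{align}\label{eq:count}
\Pr\big(N\le c\rho(\Delta)\Delta\big)\le C(\rho(\Delta)\Delta)^{-2}.
\end{align}

\emph{The first claim.} Take $\Delta=C_0I^{1/10}$. By \eqref{eq:rho}, $\rho(\Delta)\Delta\ge cC_0^{3/2}I^{2/5}$. Choose $C_0$ so that the threshold in \eqref{eq:count} exceeds $b+1$, and take a union bound over the $O(I^{2/5})$ points $x\in\Delta\mathbb Z\cap[0,2\sqrt I]$. With probability $1-o(1)$, all these intervals contain more than $b+1$ points, and $\lambda_1\le2\sqrt I+\Delta$. A block of diameter greater than $4\Delta$ would span one of the intervals, which is impossible. So $\tau\le4\Delta$ on this event.

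\emph{The second claim.} Let $d(x)$ be the distance from $x$ to $\{\pm\lambda_r\}$. Integrating \eqref{eq:count} over $\Delta$ gives
\[
E\min(d(x),\sqrt I)\le CI^{-1/4}(2\sqrt I-x)^{-1/2}.
\]
The integral of the right side over $[0,2\sqrt I]$ is at most $C$. If $\lambda_1\le3\sqrt I$, then
\[
\gamma=4\int_{\lambda_I}^{\lambda_1}d(x)\,dx\le12\int_0^{2\sqrt I}\min(d(x),\sqrt I)\,dx+2(\lambda_1-2\sqrt I)_+^2 .
\]
Otherwise use $\gamma\le\lambda_1^2$. The tail bound for $\lambda_1$ completes the proof.
\end{proof}

We next record the cost of a rotation. Let $\mathsf R_{rs}$ be the derivative along the simultaneous rotation of columns $r,s$ of $U$ and $V$. For a function $f$ of $X$,
\begin{align}\label{eq:rot}
|\mathsf R_{rs}f|=\sqrt2\,|\lambda_r-\lambda_s|\,|\partial_{rs}f|,
\end{align}
where $\partial_{rs}$ is the derivative in the direction $(u_rv_s^\top+u_sv_r^\top)/\sqrt2$. These directions are orthonormal for $r<s$. On $SO(m)$, the smallest nonzero eigenvalue of the Casimir operator $-\sum_{r<s}\mathsf R_{rs}^2$ is $m-1$. Thus
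\begin{align}\label{eq:poincare}
\mathrm{Var}\,\phi\le\frac1{m-1}\sum_{r<s}\|\mathsf R_{rs}\phi\|^2 ,
\end{align}
and this inequality tensorizes over blocks. Functions of $X$ are invariant under simultaneous sign changes of columns, so averaging them over $O(m)$ or over $SO(m)$ gives the same result.

\begin{proof}[Proof of part (a)]
Write $\Pi=\Pi_{2j}$. By Lemma~\ref{lem:features}, $\Pi f^0\in\mathcal M_j$. This gives the stated equality, and shows that $f^*-\Pi f^0$ is the projection of $(1-\Pi)f^0$ onto $\mathcal M_j$.

Let $\mathsf S$ and $\mathsf A$ act on $(U,V)$ for each fixed $\lambda$. Then $\mathsf S$ fixes $\mathcal M_j$. With $Q=\lfloor\sqrt b\rfloor$ and $P=f^0_Q$,
\begin{align}\label{eq:three}
\|f^*-\Pi f^0\|\le\|\mathsf S(1-\Pi)f^0\|\le\|f^0-P\|+\|P-\mathsf AP\|+\|\mathsf S\mathsf A(1-\Pi)P\| .
\end{align}
The square of the first term is at most $b^{-1/2}\En(f^0)$.

For the second term, \eqref{eq:rot}, \eqref{eq:poincare} and the fourth-moment inequality give, for any $t>0$,
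\[
\|P-\mathsf AP\|^2\le\frac2{b-1}E\big[\tau^2\|\nabla P\|_F^2\big]\le\frac2{b-1}\Big(t^2+3^Q\big(E\tau^41_{\{\tau>t\}}\big)^{1/2}\Big)\En(P).
\]
The variable $\tau$ is a $2$-Lipschitz function of $X$, and $Q\le I^{1/5}$. Take $t=C_1I^{1/10}$ with $C_1$ large. By Lemma~\ref{lem:spacing} and concentration, $(E\tau^41_{\{\tau>t\}})^{1/2}\le Ct^2e^{-ct^2}\le Ct^23^{-Q}$. Hence $\|P-\mathsf AP\|^2\le CI^{-1/5}\En(f^0)$.

For the third term, let $\phi_\ell$ be the component of $P$ in $\mathcal H_{2\ell}$. A polynomial of degree $m$ in $X$ is fixed by $\Pi_{2m}$. So $\phi_\ell=0$ for $\ell>Q$, and
\[
\sum_\ell\ell\,\|\phi_\ell\|^2=\sum_{m\ge0}\|P-\Pi_{2m}P\|^2\le\sum_{m\ge0}\|P-P_m\|^2=\En(P).
\]
By Lemma~\ref{lem:block}, the square of the third term is at most
\[
C\sum_{j<\ell\le Q}\frac{\ell^2}b\|\phi_\ell\|^2\le Cb^{-1/2}\En(f^0).
\]
Since $b^{-1/2}\le CI^{-1/5}$, the result follows from \eqref{eq:three}.
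\end{proof}

\begin{proof}[Proof of part (b)]
Expand $g$ in harmonics. By \eqref{eq:FH}, $\mathcal A\ominus\mathcal A_2$ is the closure of the functions $F=\sum_r\lambda_rg(u_r,v_r)$ in which $g$ has only components with $a+a'$ even and at least four. The difference of squared distances is therefore $\sup_F\langle f^0,F\rangle^2/\|F\|^2$. For the upper bound, normalize $\|g\|=1$. By density, we may assume that $f=f^0$ is a polynomial.

Laplace's formula writes the normalized Gegenbauer polynomial of degree $a$ as $E(t+i\sqrt{1-t^2}\,\zeta)^a$, where $\zeta$ is a coordinate of a uniform point of $S^{I-2}$. Let $w=t^2+(1-t^2)\zeta^2\le1$, and let $w'$ be an independent copy. For $a+a'\ge4$,
\begin{align}\label{eq:kappa}
|\kappa_{a,a'}(t)|\le Ew^{a/2}w'^{\,a'/2}\le E\max(w,w')^2\le C(t^4+I^{-2}).
\end{align}
Taking $t=0$ and using \eqref{eq:FH} gives $\|F\|^2\ge\frac12E\sum_r\lambda_r^2=I^2/2$ for large $I$.

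Now fix $\lambda$, and write $\langle\cdot,\cdot\rangle_\lambda$ and $\|\cdot\|_\lambda$ for integration over $(U,V)$. For an interval $B\subset[I]$, let $\mathsf A_B$ average over simultaneous rotations of the columns in $B$. Put
\[
F_B=\mathsf A_B\sum_{r\in B}\lambda_rg(u_r,v_r)=\Big(\sum_{r\in B}\lambda_r\Big)\int g(Ux,Vx)\,dx,
\]
where $x$ is uniform on the unit sphere of $\R^B$. Two independent such points satisfy $E(x^\top y)^4\le3/|B|^2$. So \eqref{eq:FH} and \eqref{eq:kappa} give $\|F_B\|_\lambda\le C\lambda_1$.

Halve $[I]$ repeatedly, as evenly as possible, down to singletons. This gives a binary tree of depth $O(\log I)$. For a node $B$ with children $B',B''$, put $F_B^\circ=F_{B'}+F_{B''}-F_B$. Then
\[
F=F_{[I]}+\sum_BF_B^\circ,\qquad\mathsf A_BF_B^\circ=0,\qquad\mathsf A_{B'}\mathsf A_{B''}F_B^\circ=F_B^\circ .
\]
With $\bar f=\mathsf A_{B'}\mathsf A_{B''}f$, it follows that $\langle f,F_B^\circ\rangle_\lambda=\langle\bar f-\mathsf A_B\bar f,F_B^\circ\rangle_\lambda$.

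The derivatives $\mathsf R_{rs}\bar f$ vanish when $r,s$ lie in the same child. The form $\sum_{r\in B',s\in B''}\|\mathsf R_{rs}\,\cdot\,\|_\lambda^2$ is invariant under rotations within the children, so averaging over them does not increase it. By \eqref{eq:poincare} and \eqref{eq:rot},
\[
\|\bar f-\mathsf A_B\bar f\|_\lambda^2\le\frac1{|B|-1}\sum_{r\in B',s\in B''}\|\mathsf R_{rs}f\|_\lambda^2\le2\gamma_B\sum_{r\in B',s\in B''}\|\partial_{rs}f\|_\lambda^2 .
\]
Here $\gamma_B$ is the sum of the squared consecutive gaps within $B$, and we used $(\lambda_r-\lambda_s)^2\le(|B|-1)\gamma_B$.

Each pair $r<s$ is separated at exactly one node, and $\sum_B\gamma_B\le C\gamma\log I$. The Cauchy--Schwarz inequality gives
\[
\sum_B|\langle f,F_B^\circ\rangle_\lambda|\le C\lambda_1\sqrt{\gamma\log I}\ \big(E[\|\nabla f\|_F^2\mid\lambda]\big)^{1/2}.
\]
By Lemma~\ref{lem:spacing}, the expectation over $\lambda$ is at most $C\sqrt{I\log I\,\En(f)}$. The root term has mean zero, so $|\langle f,F_{[I]}\rangle|\le C\sqrt{I\,\mathrm{Var}f}\le C\sqrt{I\,\En(f)}$. Squaring and dividing by $\|F\|^2\ge I^2/2$ proves the upper bound.

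For the lower bound, take $g(u,v)=(e_1^\top u)(e_2^\top u)(e_1^\top v)(e_2^\top v)\in\mathcal Y_{2,2}$. Then $\|g\|=1/(I(I+2))$ and $\kappa_{2,2}(0)=(I-1)^{-2}$. Expand $X_{11}X_{22}$ as a double sum over components $r,s$. A term with $r\ne s$ is odd in $u_r$, whereas $F$ is even in $u_r$. The terms with $r=s$ sum to $\sum_r\lambda_r^2g(u_r,v_r)$. By \eqref{eq:FH} and Jensen's inequality,
\[
\langle f^0,F\rangle\ge\|g\|^2E\sum_r\lambda_r^3\ge\|g\|^2I^{5/2},\qquad\|F\|^2\le2I^2\|g\|^2 .
\]
Hence $\langle f^0,F\rangle^2/\|F\|^2\ge I/(2(I+2)^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:agnostic} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
The equality holds because $\tilde f_n\in\mathcal M_j$. The projections $\Pi_{2j}$ and $f\mapsto f_Q$ commute. By Lemma~\ref{lem:features}, the mean of $\tilde f_n$ is therefore $\Pi_{2j}f^0_Q$, and $f^*-\Pi_{2j}f^0$ is orthogonal to the range of $\Pi_{2j}$. Thus
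\[
E\|\tilde f_n-f^*\|^2\le\|f^*-\Pi_{2j}f^0\|^2+\|f^0-f^0_Q\|^2+\frac1n\sum_aE\,Y^2\psi_a(X)^2 .
\]
The first term is bounded by Theorem~\ref{thm:bias}(a), and the second by $1/(Q+1)$. By the Cauchy--Schwarz and fourth-moment inequalities, each summand in the third is at most $3^Q+\sigma^2$.

There are $2^Q$ sequences of positive integers with sum at most $Q$. Hence
\[
\dim\mathcal S_{j,Q}\le2^Q\sum_{\ell\le\min(j,Q)}(4I^2)^\ell\le2\cdot8^QI^{2j},
\]
which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $n/I^{2j}\to\infty$, let $Q\to\infty$ slowly in Theorem~\ref{thm:agnostic}.

For the converse, let $\chi_1,\dots,\chi_N$ be the $N=\binom{I^2}j$ products of $j$ distinct entries of $X$. They are orthonormal and belong to $\mathcal M_j$. For $\theta\in\{\pm1\}^N$, put $f_\theta=(3^jN)^{-1/2}\sum_a\theta_a\chi_a$. Then $\En(f_\theta)=j3^{-j}\le1$ and $Ef_\theta^4\le1$, so $f_\theta\in\mathcal G$. If $f^0=f_\theta$, then $f^*=f_\theta$.

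Changing one sign changes the law of the sample by a Kullback--Leibler divergence of $2n/(3^j\sigma^2N)$. By Assouad's lemma \cite{Tsy}, the minimax risk is at least $c\,3^{-j}\exp\{-2n/(3^j\sigma^2N)\}$. This stays away from zero along any subsequence on which $n/I^{2j}$ is bounded.
\end{proof}

\end{document}
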